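# Sharp Limits on Posterior Contraction for Homogeneous Lévy Random Field Priors with a Fixed Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

We consider Poisson regression, and Gaussian regression with known variance, under a uniform random design on $[0,1]^d$. The prior smooths a Lévy random field with a Gaussian kernel of fixed bandwidth. For each non-integer $s>0$ we construct $s$-Hölder functions at which no homogeneous Lévy measure, whatever its jump law, gives an $L_2$ contraction rate of smaller order than $(\log n/n)^{s/(2s+d+1)}$. Every symmetric stable field of index below two attains this rate in the empirical $L_1$ distance, for all such $s$ at once. It also does so in $L_2$ when the regression function is truncated to a bounded range. For periodic kernels with Fourier coefficients decaying like $\exp(-|l|^\beta)$, the corresponding rate over Besov classes in the white noise model is $n^{-s/(2s+d+\beta)}$.

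*AMS subject classifications:* Primary 62G20; secondary 62G08, 60G57.

*Keywords and phrases:* Bayesian; posterior contraction; lower bounds; Lévy random fields; small ball probabilities.

## 1. Introduction.

A Lévy random field prior represents an unknown function as a sum of kernels whose weights and locations are the points of a Poisson process [Wolpert *et al.* 2011]. Pillai and Wolpert [2008] studied the posterior consistency of such priors in Poisson and Gaussian regression, and in their Remark 4.6 they anticipated bounds on rates of convergence. Their hypotheses ask the kernels to share a modulus of continuity, as the translates of one Gaussian do, and allow jumps of both signs with arbitrarily heavy tails. This raises the question of how much resolution large signed jumps can extract from a kernel that never becomes narrow.

The rates known for related mixture priors rely on dictionaries that contain arbitrarily narrow or rapidly oscillating elements [de Jonge and van Zanten 2010, Naulet and Rousseau 2017, Naulet and Barat 2018]. A Gaussian process with a fixed Gaussian covariance can be logarithmically slow at functions of finite smoothness [van der Vaart and van Zanten 2011]. For series priors, heavy tails cure oversmoothing. Agapiou and Castillo [2024] obtain minimax rates up to logarithms from polynomial tails, and Agapiou *et al.* [2026] show that the rate approaches the minimax rate as the tails become heavier. One might therefore expect a sufficiently heavy Lévy measure to be nearly minimax even with a fixed kernel.

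We show that no homogeneous Lévy measure achieves this. With a Gaussian kernel on $[0,1]^d$, symmetric stable fields do give a polynomial rate at $s$-Hölder functions, namely

$$\epsilon_n\equiv(\log n/n)^{s/(2s+d+1)}. \tag{1.1}$$

The exponent is the minimax exponent for dimension $d+1$. Our main result is that, in $L_2$ and for non-integer $s$, no other jump law improves on (1.1), even in its logarithmic factor. The jump law may be discrete and need have no moments of any kind. The lower bound holds along a subsequence for a general jump law, and along the whole sequence for stable fields. The matching upper bound holds in the empirical $L_1$ distance used by Pillai and Wolpert, and in $L_2$ for models of bounded range. We know of no earlier lower bound that covers all jump laws. The results concern priors that do not depend on $n$, and they do not cover kernels with a random scale.

The extra dimension is the cost of cancellation. To resolve detail at scale $1/J$ one needs about $J^d$ jumps, each of size $e^{cJ\log J}$ or more. Heavy tails make such sizes cheap, but the jumps must also cancel to leave a bounded function. Independent locations achieve this only with probability $\exp(-cJ^{d+1}\log J)$. The difficulty in proving it is that the jumps may cluster and may have very different sizes. We use a dichotomy that is indifferent to both. Either the sum is very sensitive to many of the locations, and so is unlikely to be bounded, or its values on a grid nearly satisfy a short linear recurrence.

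Several ingredients are borrowed. Annihilating polynomials go back to Prony, and we select columns by the maximal volume principle [Goreinov and Tyrtyshnikov 2001]. Counting sign patterns to limit nonlinear approximation is due to Warren [1968]. Approximation by a fixed analytic kernel through polynomials appears in Mhaskar [1996]. The passage from prior mass to posterior rates follows Ghosal *et al.* [2000] and Castillo [2008].

Section 2 defines the priors and proves the dichotomy. Section 3 gives matching bounds on the prior mass of small balls. Section 4 derives the posterior rates and treats periodic kernels. Auxiliary proofs are collected in Section 5.

## 2. Kernel Model.

Let $\mathcal X=\Omega=[0,1]^d$. We write $|A|$ for Lebesgue measure or cardinality, $\|\cdot\|_*$ for the uniform norm, and $\|\cdot\|_2$ for the $L_2(dx)$ or Euclidean norm. The Hölder space on $\mathcal X$ is $C^s$. Positive constants $c,C$ may change from line to line, but never depend on $n$, $J$ or $\epsilon$.

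The kernel $K$ is infinitely differentiable on $\mathcal X\times\Omega$, and the lemmas of this section need nothing more. In Sections 3 and 4.1, $s>0$ is not an integer and

$$K(x,\omega)\equiv\exp(-\lambda|x-\omega|^2/2),\qquad \lambda>0\text{ fixed}. \tag{2.1}$$

### 2.1. *Lévy Random Fields.*

Let $\nu$ be a measure on $\mathbb R\times\Omega$ with $\iint(1\wedge u^2)\,\nu(du\,d\omega)<\infty$, and let $\mathcal N$ be a Poisson random measure with intensity $\nu$. Denote its points with $|u|>1$ by $(u_j,\omega_j)$, $j\le m$. Thus $m\sim\mathsf{Po}(\nu_+)$, where $\nu_+\equiv\nu(|u|>1)$. For bounded measurable $g$ set

$$\mathcal L[g]\equiv\sum_{j\le m}u_jg(\omega_j)+\mathcal L^\circ[g],\qquad \mathcal L^\circ[g]\equiv\iint_{|u|\le1}u\,g(\omega)\,(\mathcal N-\nu)(du\,d\omega).$$

The two terms are independent. Our random function and its small jump part are

$$f(x)\equiv\mathcal L[K(x,\cdot)],\qquad f^\circ(x)\equiv\mathcal L^\circ[K(x,\cdot)].$$

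We use two conditions, both of which concern only the large jumps.

**Condition H:** There is a finite measure $\rho$ such that $\nu(du\,d\omega)\le\rho(du)\,d\omega$ on $\{|u|>1\}\times\Omega$.

**Condition T:** For some $c,p_0,p_1>0$ we have $\nu(du\,d\omega)\ge c|u|^{-p_0}du\,d\omega$ on $\{|u|>1\}\times\Omega$, and $\iint_{|u|>1}|u|^{p_1}\nu(du\,d\omega)<\infty$.

Every *homogeneous* Lévy measure, meaning the product of a Lévy measure on $\mathbb R$ with $d\omega$, satisfies Condition H. The symmetric stable measures $c|u|^{-1-\alpha}du\,d\omega$, $0<\alpha<2$, satisfy both conditions. So do their compound Poisson truncations at any level below one.

**Lemma 2.1.** *We have $\sup_{\|g\|_*\le1}\mathbb E\exp|\mathcal L^\circ[g]|<\infty$. For every integer $r$, $\mathbb P(\|f^\circ\|_{C^r}>t)\le Ce^{-ct}$ for all $t>0$.*

This is all that we use about the small jumps. Changing the compensator, or omitting it in the finite variation case, therefore affects none of the results.

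**Lemma 2.2.** *Assume Condition T. Let $g=\sum_l u_l^*K(\cdot,l/J)$, where $l$ ranges over $\{0,\dots,J-1\}^d$, and let $W\ge\max(2,J^d,\max_l|u_l^*|)$. Then*

$$\mathbb P\big(\|f-f^\circ-g\|_*\le C/W\big)\ge W^{-CJ^d},$$

*where $C$ depends only on $\nu$ and $K$.*

Both lemmas are proved in the Appendix.

### 2.2. *Cancellation.*

Write $\omega^{(1)}$ for the first coordinate of $\omega$ and $\partial_1$ for the derivative in that coordinate.

**Lemma 2.3.** *Assume Condition H. Let $k\ge1$ be an integer and let $M,R,U\ge1$. Let $\{g_i:i\in I\}$ be a finite family of smooth real functions on $\Omega$ such that*

1. *as a function of $\omega^{(1)}$, each $g_i$ is entire and bounded by $M$ on the complex disc $|\omega^{(1)}|\le6$;*
2. *$|\{\omega:|g_i(\omega)-y|\le\tau\}|\le C_1\sqrt\tau$ for all $i$, $y\in\mathbb R$ and $\tau>0$.*

*Set $G\equiv\{i:|\mathcal L[g_i]|\le R\}$ and $v_j\equiv(u_j\,\partial_1g_i(\omega_j))_{i\in G}$ for $j\le m$. Outside an event of probability at most*

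$$C|I|\sqrt{R/M}+\Big(\frac{C|I|Rk\log(2kM)}{U}\Big)^k, \tag{2.2}$$

*there is a set $S\subset\{1,\dots,m\}$ with $|S|<k$ such that every $v_j$ lies within $U$, in the maximum norm, of $\operatorname{span}\{v_{j'}:j'\in S\}$. The constant $C$ depends only on $C_1$ and $\rho$.*

**Proof.** Consider the square submatrices of $(v_1,\dots,v_m)$ of order $r\le k$, including the empty one with determinant $1$. Choose one that maximizes $|\det|/U^r$, and let $S$ index its columns.

Suppose $r<k$. For each $j$, take the combination of the columns in $S$ that agrees with $v_j$ on the chosen rows. Its discrepancy from $v_j$ in any other row is, up to sign, a minor of order $r+1$ divided by the chosen minor. By maximality it is at most $U$ in modulus. Hence the conclusion can fail only if some minor of order $k$ has modulus at least $U^k$.

We bound the probability of this event by the Mecke formula [Last and Penrose 2017, Theorem 4.4]. For $h\ge0$, summing over ordered $k$-tuples $\mathbf a$ of distinct points of $\mathcal N$, it reads

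$$\mathbb E\sum_{\mathbf a}h(\mathbf a,\mathcal N)=\int\mathbb E\,h\Big(\mathbf a,\mathcal N+\sum_{j\le k}\delta_{a_j}\Big)\,\nu^k(d\mathbf a).$$

By the one-point formula and hypothesis 2, the probability that $G\ne\emptyset$ and some $|u_j|>M$ is at most

$$\sum_{i\in I}\int_{|u|>M}\mathbb E\,\big|\{\omega:|\mathcal L[g_i]+ug_i(\omega)|\le R\}\big|\,\rho(du)\le C|I|\sqrt{R/M}.$$

It remains to treat minors whose jumps are all at most $M$ in modulus. Fix $k$ rows, $k$ such jump sizes $u_j$, and all coordinates $\omega_j'$ of the $k$ locations except the first. With $i$ ranging over the fixed rows, define

$$\Psi:[0,1]^k\to\mathbb R^k,\qquad\Psi_i(t)\equiv\sum_{j\le k}u_j\,g_i(t_j,\omega_j').$$

By the Mecke formula and Condition H, the remaining probability is at most $(|I|\rho(\mathbb R))^k\sup|A|$. Here

$$A\equiv\{t:\Psi(t)\in Q,\ |\det\Psi'(t)|\ge U^k\},$$

and the supremum is over the fixed quantities and over cubes $Q$ of side $2R$.

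Replace each $g_i$ by its Taylor polynomial in $\omega^{(1)}$, at the origin, of degree $n_0\equiv\lceil2k\log(2kM)\rceil$. Call the resulting map $\tilde\Psi$. The $r$th Taylor coefficient is at most $M6^{-r}$. So the entries of $\Psi'$ and $\tilde\Psi'$ are bounded by $M^2$ and differ by at most $M^23^{-n_0}$. Since $3^{-n_0}\le(2kM)^{-2k}$,

$$|\det\Psi'-\det\tilde\Psi'|\le k\,k!\,M^{2k}3^{-n_0}\le\tfrac12,\qquad|\Psi_i-\tilde\Psi_i|\le kM^23^{-n_0}\le1.$$

Thus $\tilde\Psi$ maps $A$ into a cube of side $4R$, with Jacobian at least $U^k/2$ in modulus. By Bézout's theorem, a point has at most $n_0^k$ preimages at which the Jacobian is nonzero. The area formula gives $|A|\le2(4Rn_0/U)^k$, and (2.2) follows. ∎

### 2.3. *Recurrent Arrays.*

For an integer $J\ge40d$ set

$$B\equiv\{0,\dots,J-1\}^d,\qquad N\equiv J^d,\qquad D\equiv\lfloor J/(40d)\rfloor.$$

Let $P(z)=\sum_lP_lz^l$ be a real polynomial of degree at most $2D$ in each of $d$ variables. For $y\in\mathbb R^B$ define

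$$(P\star y)_{l'}\equiv\sum_lP_l\,y_{l'+l},\qquad l'\in\{0,\dots,J-2D-1\}^d.$$

We call $y$ *recurrent* if $P\star y=0$ for some such $P\ne0$. The adjoint of $y\mapsto P\star y$ is multiplication of polynomials by $P$. That map is injective, so $y\mapsto P\star y$ is surjective.

**Lemma 2.4.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $w,y^0\in\mathbb R^B$ be arbitrary, and let $\xi$ be uniform on $[-1,1]^B$. With probability at least $1-e^{-N}$, no recurrent $y$ satisfies*

$$|w_ly_l-y_l^0-\xi_l|\le\kappa\quad\text{for at least }4N/5\text{ indices }l.$$

**Proof.** See the Appendix. ∎

## 3. Prior mass.

Throughout this section $K$ is the Gaussian kernel (2.1). With $a(x)\equiv e^{-\lambda|x|^2/2}$ we have $K(x,\omega)=a(x)a(\omega)e^{\lambda x\cdot\omega}$.

**Theorem 3.1.** *Assume Condition T and let $\theta_0\in C^s$. For all small $\epsilon$,*

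$$\mathbb P(\|f-\theta_0\|_*\le\epsilon)\ge\exp\big\{-C\epsilon^{-(d+1)/s}\log(1/\epsilon)\big\}.$$

**Proof.** By Lemma 2.1, $\|f^\circ\|_{C^s}\le C$ with probability at least $1/2$. Condition on such an $f^\circ$. Introduce the coordinates

$$y^{(i)}\equiv\frac{e^{\lambda x^{(i)}/J}-1}{e^{\lambda/J}-1}\in[0,1].$$

Each derivative of the inverse map is bounded uniformly in $J$. Hence $(\theta_0-f^\circ)/a$ has bounded $C^s$ norm as a function of $y$. By Jackson's theorem it lies within $CJ^{-s}$ of a polynomial in $y$ of degree less than $J$ in each variable. This polynomial is bounded on the cube, so its coefficients have absolute sum at most $C^J$.

Expand it in the functions $e^{\lambda x\cdot l/J}$, $l\in B$. Since $e^{\lambda/J}-1\ge\lambda/J$, the new coefficients are at most $J^{CJ}$. Multiplying by $a(x)$ gives

$$\Big\|\theta_0-f^\circ-\sum_{l\in B}u_l^*K(\cdot,l/J)\Big\|_*\le CJ^{-s},\qquad|u_l^*|\le J^{CJ}.$$

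Apply Lemma 2.2 with $W=J^{CJ}$, and take $J$ to be a large multiple of $\epsilon^{-1/s}$. ∎

The next theorem is the central result. It shows that no jump law improves on Theorem 3.1, even when $f$ is allowed to miss the target on a set of fixed positive measure.

**Theorem 3.2.** *There is a dense set $\mathcal H^s\subset C^s$, not depending on $\nu$, with the following property. For each $\theta_0\in\mathcal H^s$ there is $c>0$ such that, for every $\nu$ satisfying Condition H and all $\epsilon$ below a threshold depending on $\theta_0$ and $\nu$,*

$$\mathbb P\Big(\big|\{x:|f(x)-\theta_0(x)|>\epsilon\}\big|\le\tfrac1{40}\Big)\le\exp\big\{-c\,\epsilon^{-(d+1)/s}\log(1/\epsilon)\big\}. \tag{3.1}$$

We first describe the values of $f$ on a grid. For a shift $t\in[0,1)^d$ put $x_l\equiv(l+t)/J$, $l\in B$.

**Lemma 3.3.** *Assume Condition H. There is $c>0$, depending only on $d$, such that for all large $J$ and every $t$, one of the following holds with probability at least $1-\exp(-cJ^{d+1}\log J)$:*

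1. *$|f(x_l)|>J$ for more than $N/5$ indices $l$;*
2. *some recurrent $y$ satisfies $|f(x_l)-a(x_l)y_l|\le e^{-J}$ for all $l\in B$.*

**Proof.** Set $z(\omega)\equiv(e^{\lambda\omega^{(i)}/J})_{i\le d}$ and $b(\omega)\equiv a(\omega)e^{\lambda t\cdot\omega/J}$. Then

$$K(x_l,\omega)=a(x_l)\,b(\omega)\,z(\omega)^l,\qquad F_l\equiv f(x_l)/a(x_l)=\mathcal L[bz^l].$$

The functions $a$, $b$ and $z^l$, $l\in B$, are bounded above and below by positive constants, and $|z_1-1|\le C/J$.

Apply Lemma 2.3 to $g_l=K(x_l,\cdot)$, $l\in B$, with

$$R=J,\qquad M=\exp(J^{d+2}),\qquad U=J^{D/4},\qquad k=\lfloor D^d/2^{d+2}\rfloor.$$

Hypothesis 1 holds for large $J$. For hypothesis 2, fix the other coordinates of $\omega$. The inequality $|g_l-y|\le\tau$ then confines $(\omega^{(1)}-x_l^{(1)})^2$ to an interval of length $C\tau$. The bound (2.2) is at most $2U^{-k/2}$ for large $J$.

By Lemma 2.1 and the Poisson tail bound, outside a further event of probability $CNe^{-U}$ we have

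$$m\le U,\qquad\big|\mathcal L^\circ[bz^l(z_1-1)^D]\big|\le CU(C/J)^D\quad(l\in B). \tag{3.2}$$

Together these exceptional events have probability at most $\exp(-cJ^{d+1}\log J)$. We work outside them and suppose that alternative 1 fails, so that $|G|\ge4N/5$.

*A polynomial that is small at the large jumps.* Let $\mathbf e\equiv(1,0,\dots,0)$. At least $N-N/J-2N/5\ge N/2$ indices $l$ have both $l\in G$ and $l+\mathbf e\in G$. The set $B$ is covered by at most $(2J/D)^d$ boxes $l_0+\{0,\dots,D-1\}^d$ with $l_0\in B$. One box therefore contains at least $D^d/2^{d+1}\ge2k$ of these indices. Write them as $l_0+E$.

For a polynomial $q(z)=\sum_{l\in E}q_lz^l$ define two functionals on $\mathbb R^G$:

$$\Lambda_r(v)\equiv\sum_{l\in E}q_l\,\frac{v(l_0+l+r\mathbf e)}{a(x_{l_0+l+r\mathbf e})},\qquad r=0,1.$$

Requiring both to vanish on $\{v_j:j\in S\}$ imposes fewer than $2k$ linear conditions on $q$. So there is a solution with $\sum|q_l|=1$. By Lemma 2.3, $|\Lambda_r(v_j)|\le CU$ for every $j\le m$.

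Since $\partial_1K(x,\omega)=\lambda(x^{(1)}-\omega^{(1)})K(x,\omega)$, we have the identity

$$\Lambda_1(v_j)-z_1\Lambda_0(v_j)=\frac\lambda J\,u_j\,b\,z^{l_0+\mathbf e}\,q(z),$$

with $b$ and $z$ evaluated at $\omega_j$. Consequently

$$|u_j\,q(z(\omega_j))|\le CJU\qquad(j\le m). \tag{3.3}$$

*An approximate recurrence.* Put $P(z)\equiv q(z)(z_1-1)^D$. Then

$$(P\star F)_{l'}=\sum_{j\le m}u_j\big[bz^{l'}q(z)(z_1-1)^D\big](\omega_j)+\sum_{l\in E}q_l\,\mathcal L^\circ\big[bz^{l'+l}(z_1-1)^D\big].$$

By (3.2) and (3.3),

$$\|P\star F\|_2\le C\sqrt N\,JU^2(C/J)^D\le C^JJ^{-D/2}. \tag{3.4}$$

*An exact recurrence.* The Mahler measure $\operatorname{Mah}(g)$ of a polynomial is the geometric mean of $|g|$ on the unit torus. It is multiplicative, and $\operatorname{Mah}(z_1-1)=1$. If $g$ has degree at most $J$ in each variable, then its coefficient norms satisfy [Mahler 1962]

$$2^{-dJ}\|g\|_1\le\operatorname{Mah}(g)\le\|g\|_2.$$

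For every such $g$ it follows that

$$\|Pg\|_2\ge\operatorname{Mah}(q)\operatorname{Mah}(g)\ge4^{-dJ}\|g\|_2.$$

Thus all nonzero singular values of $y\mapsto P\star y$ are at least $4^{-dJ}$. By (3.4), the distance from $F$ to the kernel of this map is at most $C^JJ^{-D/2}$, which is below $e^{-J}$ for large $J$. Since $a\le1$, alternative 2 holds. ∎

**Proof of Theorem 3.2.** Choose a smooth $\psi$ with compact support in $(0,1)^d$ that equals $1$ on a set $V$ with $|V|\ge1/2$. For $\vartheta\in C^s$ and $\delta>0$ put

$$\theta_0(x)\equiv\vartheta(x)+\delta\sum_{J=1,2,4,\dots}J^{-s}\sum_{l\in\{0,\dots,J-1\}^d}\xi_{J,l}\,\psi(Jx-l),$$

where the $\xi_{J,l}$ are independent and uniform on $[-1,1]$. The derivatives of order $r$ of the level $J$ term are $O(J^{r-s})$. Split the increment of a derivative of order $\lfloor s\rfloor$ at $J=1/|x-x'|$. Because $s$ is not an integer, both parts are geometric sums, and $\|\theta_0-\vartheta\|_{C^s}\le C\delta$.

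Let $V_J$ be the set of $t\in V$ for which no recurrent $y$ satisfies

$$|a(x_l)y_l-\theta_0(x_l)|\le\kappa\delta J^{-s}\quad\text{for at least }4N/5\text{ indices }l.$$

For $t\in V$, level $J$ contributes exactly $\delta J^{-s}\xi_{J,l}$ to $\theta_0(x_l)$. Conditioning on the other levels and applying Lemma 2.4 gives $\mathbb E|V\setminus V_J|\le e^{-N}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $|V_J|\ge1/4$ for all large dyadic $J$. Let $\mathcal H^s$ consist of all realizations with this property, for all $\vartheta$ and $\delta$. It is dense in $C^s$.

Fix $\theta_0\in\mathcal H^s$. For small $\epsilon$, let $J$ be the largest power of two with $\kappa\delta J^{-s}\ge2\epsilon$. Then $J\asymp\epsilon^{-1/s}$, $e^{-J}\le\epsilon$ and $\|\theta_0\|_*+\epsilon\le J$.

Suppose that $f$ lies in the event in (3.1). The proportion of indices $l$ with $|f(x_l)-\theta_0(x_l)|>\epsilon$ has integral at most $1/40$ over $t$. It therefore exceeds $1/5$ on a set of shifts of measure at most $1/8$. For every other $t\in V_J$, both alternatives of Lemma 3.3 fail, and these shifts have measure at least $1/8$. By Fubini's theorem and Markov's inequality, the event has probability at most $8\exp(-cJ^{d+1}\log J)$. ∎

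## 4. Examples.

### 4.1. *Poisson Regression and Regression with Gaussian Errors.*

Let $X_1,X_2,\dots$ be independent and uniform on $\mathcal X$. Given the design, the responses are independent, with either

$$Y_i\sim\mathsf{Po}(\theta(X_i))\qquad\text{or}\qquad Y_i\sim N(\theta(X_i),\sigma^2),$$

where $\sigma$ is known. The prior $\Pi$ is the law of

$$\theta\equiv(f\vee\gamma)\wedge\Gamma,\qquad-\infty\le\gamma<\Gamma\le\infty.$$

In the Poisson model we require $\gamma>0$. In the Gaussian model the untruncated choice $\theta=f$ is allowed. The true function always satisfies $\gamma<\min\theta_0\le\max\theta_0<\Gamma$. Such functions form an open subset of $C^s$, so they include members of $\mathcal H^s$.

Write $\Pi_n$ for the posterior given $n$ observations, and $\|g\|_{p,n}^p\equiv n^{-1}\sum_i|g(X_i)|^p$. The rate $\epsilon_n$ of (1.1) satisfies

$$n\epsilon_n^2\asymp\epsilon_n^{-(d+1)/s}\log(1/\epsilon_n). \tag{4.1}$$

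**Theorem 4.1.** *Let $K$ be the kernel (2.1), let $s>0$ be non-integer, and assume Condition T.*

1. *For every $\theta_0\in C^s$ there is $C$ such that $\mathbb E_{\theta_0}\Pi_n(\|\theta-\theta_0\|_{1,n}>C\epsilon_n)\to0$. If $\gamma$ and $\Gamma$ are finite, the same holds for $\|\cdot\|_2$.*
2. *If Condition H also holds and $\theta_0\in\mathcal H^s$, there is $c>0$ such that $\mathbb E_{\theta_0}\Pi_n(\|\theta-\theta_0\|\le c\epsilon_n)\to0$, for both $\|\cdot\|_{1,n}$ and $\|\cdot\|_2$.*

The proof uses the following lemma, which is valid for any smooth kernel and is proved in the Appendix.

**Lemma 4.2.** *Assume Condition T, and let $n^c\le t_n=o(n)$ for some $c>0$. For every $A$ there are sets $\mathcal F_n$ of at most $e^{Ct_n}$ functions such that, for large $n$,*

$$\mathbb P\Big(\min_{g\in\mathcal F_n}\|f-g\|_*>1/n\Big)\le e^{-At_n}.$$

**Proof of Theorem 4.1.** Let $\ell_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$, and let $Z_n\equiv\int\ell_n\,d\Pi$. For any test $\Phi$, any $t>0$, and any set $\mathcal A$, possibly depending on the design, Fubini's theorem gives

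$$\mathbb E_{\theta_0}\Pi_n(\mathcal A)\le\mathbb E_{\theta_0}\Phi+\mathbb P_{\theta_0}(Z_n<e^{-t})+e^t\int\mathbb E_\theta\big[(1-\Phi)1_{\mathcal A}(\theta)\big]\,\Pi(d\theta). \tag{4.2}$$

For any set $\mathcal B$ of positive prior mass, Jensen's inequality gives

$$\log Z_n\ge\log\Pi(\mathcal B)+\int\log\ell_n(\theta)\,\Pi(d\theta\mid\mathcal B). \tag{4.3}$$

In both models

$$-\mathbb E_{\theta_0}\log\ell_n(\theta)\le C_0n\|\theta-\theta_0\|_2^2, \tag{4.4}$$

with $C_0=1/\gamma$ in the Poisson case and $C_0=1/(2\sigma^2)$ in the Gaussian case. On uniformly bounded sets of $\theta$, the variance of $\log\ell_n(\theta)$ is at most $Cn\|\theta-\theta_0\|_*^2$.

Put $t_n\equiv n\epsilon_n^2$ and $\mathcal B\equiv\{\|\theta-\theta_0\|_*\le\epsilon_n\}$. Truncation does not increase the distance to $\theta_0$. Theorem 3.1, (4.1), (4.3) and Chebyshev's inequality therefore give a constant $A_0$ with

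$$\mathbb P_{\theta_0}(Z_n<e^{-A_0t_n})\to0. \tag{4.5}$$

*Part 1.* Apply Lemma 4.2 with $A=2A_0$, and let $\{\theta_i\}_{i\ge1}$ be the truncated members of $\mathcal F_n$. Define

$$h_i\equiv\|\sqrt{\theta_i}-\sqrt{\theta_0}\|_{2,n}\quad\text{(Poisson)},\qquad h_i\equiv\|\theta_i-\theta_0\|_{2,n}/(2\sigma)\quad\text{(Gaussian)}.$$

Given the design, the Hellinger affinity between the laws of the responses under $\theta_i$ and $\theta_0$ is $e^{-nh_i^2/2}$. This bounds both error probabilities of the test $1\{\ell_n(\theta_i)>1\}$. Let $\Phi$ be the maximum of these tests over those $i$ with $h_i>A_1\epsilon_n$. For large $A_1$ we have $\mathbb E_{\theta_0}\Phi\le e^{(C-A_1^2/2)t_n}\to0$.

Suppose $\|\theta-\theta_i\|_*\le1/n$. Given the design, the likelihood ratio of $\theta$ to $\theta_i$ has second moment at most $e^{C/n}$ under $\theta_i$. If $h_i>A_1\epsilon_n$, the Cauchy–Schwarz inequality bounds the conditional expectation of $1-\Phi$ under $\theta$ by $Ce^{-A_1^2t_n/4}$.

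By (4.2) and (4.5), with $A_1$ large, the posterior concentrates on functions within $1/n$ of some $\theta_i$ with $h_i\le A_1\epsilon_n$. The first claim follows, since $\|\theta_i-\theta_0\|_{1,n}\le C(h_i+h_i^2)$.

If $\gamma$ and $\Gamma$ are finite, then $\|\theta_i-\theta_0\|_{2,n}\le Ch_i$. The Chernoff bound for bounded nonnegative variables gives

$$\mathbb P\big(\|\theta_i-\theta_0\|_{2,n}^2\le\tfrac12\|\theta_i-\theta_0\|_2^2\big)\le\exp(-cn\|\theta_i-\theta_0\|_2^2).$$

A union bound over those $i$ for which $\|\theta_i-\theta_0\|_2$ exceeds a large multiple of $\epsilon_n$ proves the second claim.

*Part 2.* Let $\mathcal A_0$ be the set of $\theta$ with $|\{|\theta-\theta_0|>\eta\epsilon_n\}|\le1/40$. For small $\epsilon$, the inequalities $|\theta(x)-\theta_0(x)|>\epsilon$ and $|f(x)-\theta_0(x)|>\epsilon$ are equivalent. By Theorem 3.2 and (4.1), $\Pi(\mathcal A_0)\le e^{-2A_0t_n}$ if $\eta$ is a small enough constant.

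Each $\theta\notin\mathcal A_0$ satisfies $\|\theta-\theta_0\|_2>\eta\epsilon_n/80$. By the binomial Chernoff bound, it also satisfies $\|\theta-\theta_0\|_{1,n}>\eta\epsilon_n/80$ outside a set of designs of probability $e^{-cn}$. Since $t_n=o(n)$, the claim follows from (4.2) with $\Phi=0$ and from (4.5). ∎

We now remove all assumptions on the jump law.

**Theorem 4.3.** *Let $K$ be the kernel (2.1), let $s>0$ be non-integer, and let $\theta_0\in\mathcal H^s$. For every $\nu$ satisfying Condition H and every sequence $r_n=o(\epsilon_n)$,*

$$\liminf_{n\to\infty}\mathbb E_{\theta_0}\Pi_n(\|\theta-\theta_0\|_2\le r_n)=0. \tag{4.6}$$

**Proof.** Set $\varphi(\epsilon)\equiv-\log\Pi(\|\theta-\theta_0\|_2\le\epsilon)$. We may assume that $\varphi$ is finite, since otherwise small balls have posterior mass zero. If $\|\theta-\theta_0\|_2\le\epsilon$, then $|\{|\theta-\theta_0|>7\epsilon\}|\le1/49$. Hence Theorem 3.2 gives, for small $\epsilon$,

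$$\varphi(\epsilon)\ge c\,\epsilon^{-(d+1)/s}\log(1/\epsilon). \tag{4.7}$$

Fix $A>3$ and choose $\eta\in(0,1)$ with $\eta^{-(d+1)/s}>A$. Infinitely many of the values $\epsilon=\eta^i$ satisfy $\varphi(\eta\epsilon)\ge A\varphi(\epsilon)$. Otherwise $\varphi(\eta^i)=O(A^i)$, contrary to (4.7).

For such an $\epsilon$ take $n\equiv\lceil\varphi(\epsilon)/\epsilon^2\rceil$. By (4.7), $\epsilon_n\le C\epsilon$, so eventually $r_n\le\eta\epsilon$.

Since $\mathbb E_{\theta_0}(\log\ell_n)_+\le\mathbb E_{\theta_0}\ell_n=1$, inequality (4.4) gives $\mathbb E_{\theta_0}(\log\ell_n)_-\le C_0n\epsilon^2+1$ on the $L_2$ ball of radius $\epsilon$. Use that ball in (4.3). For small $\epsilon$, Markov's inequality gives

$$\mathbb P_{\theta_0}\big(Z_n<e^{-(A-1)\varphi(\epsilon)}\big)\le\frac{2C_0+1}{A-2}.$$

Now (4.2) with $\Phi=0$ yields

$$\mathbb E_{\theta_0}\Pi_n(\|\theta-\theta_0\|_2\le\eta\epsilon)\le\frac{2C_0+1}{A-2}+e^{-\varphi(\epsilon)}.$$

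Let $\epsilon\to0$ along the chosen values, and then let $A\to\infty$. ∎

**Remark 4.4.** Exponential tails, such as those of the symmetric gamma field, do much worse. Suppose that $\iint_{|u|>1}e^{c|u|}\,d\nu<\infty$ for some $c>0$. Then $\sum_j|u_j|\le U$ outside an event of probability $Ce^{-cU}$, and (3.3) holds with $q=1$. The proofs of Lemma 3.3 and Theorem 3.2 now bound the probability in (3.1) by $\exp(-J^{cJ})$, where $J\asymp\epsilon^{-1/s}$. Taking a uniformly bounded $\mathcal B$ in (4.3) gives $Z_n\ge e^{-Cn}$ with probability tending to one. By (4.2), at $\theta_0\in\mathcal H^s$ the $L_2$ ball of radius $c(\log\log n/\log n)^s$ has vanishing posterior mass when $c$ is small.

### 4.2. *Periodic Kernels.*

The number of dimensions lost depends on the smoothness of the kernel. Identify $\mathcal X$ and $\Omega$ with the torus, write $\chi_l(x)\equiv e^{2\pi\mathrm i\,l\cdot x}$, and let

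$$K(x,\omega)=\sum_{l\in\mathbb Z^d}w_l\,\chi_l(x-\omega),\qquad ce^{-C|l|^\beta}\le|w_l|\le Ce^{-c|l|^\beta}, \tag{4.8}$$

where $w_l=w_{-l}$ is real and $\beta>0$. Products of Poisson kernels have $\beta=1$, and the wrapped Gaussian has $\beta=2$.

For any $s>0$, the Besov space $B^s_{2,\infty}$ consists of the real $\theta\in L_2$ with $\sum_{|l|>J}|\hat\theta(l)|^2=O(J^{-2s})$. We use the white noise model $dY=\theta\,dx+n^{-1/2}d\mathbb W$, with prior $\theta=f$.

**Theorem 4.5.** *Let $K$ satisfy (4.8), let $s>0$, and put $\epsilon_n\equiv n^{-s/(2s+d+\beta)}$.*

1. *Under Condition T, every $\theta_0\in B^s_{2,\infty}$ satisfies $\mathbb P(\|f-\theta_0\|_2\le\epsilon)\ge\exp(-C\epsilon^{-(d+\beta)/s})$ for small $\epsilon$. The posterior contracts at rate $\epsilon_n$ in $L_2$.*
2. *There is $\theta_0\in B^s_{2,\infty}$ such that, for every $\nu$ satisfying Condition H, $\mathbb P(\|f-\theta_0\|_2\le\epsilon)\le\exp(-c\epsilon^{-(d+\beta)/s})$ for small $\epsilon$. At this $\theta_0$, (4.6) holds for every $r_n=o(\epsilon_n)$.*

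**Proof.** *Prior mass in part 1.* Condition on an event of probability at least $1/2$ on which $f^\circ$ is bounded in $C^{\lceil s\rceil}$. Put $g\equiv\theta_0-f^\circ$ and

$$\mu\equiv\sum_{|l|_\infty\le J}\hat g(l)\,w_l^{-1}\chi_l,\qquad\text{so that}\quad\|\mu\|_*\le W\equiv e^{CJ^\beta}.$$

Average $\mu(\omega)K(\cdot,\omega)$ over the grid of mesh $1/(AJ)$, where $A\ge3$ is an integer. The resulting function has Fourier coefficients equal to $\hat g(l)$ for $|l|_\infty\le J$. They vanish for $J<|l|_\infty<(A-1)J$ and are bounded by $W|w_l|$ elsewhere. For a large constant $A$, this function is therefore within $CJ^{-s}$ of $g$ in $L_2$. Lemma 2.2 gives $\mathbb P(\|f-\theta_0\|_2\le CJ^{-s})\ge\exp(-CJ^{d+\beta})$.

*Prior mass in part 2.* Apply Lemma 2.3 to the real and imaginary parts of $\chi_l$, $l\in\mathbf e+B$, with

$$R=e^{C_2J^\beta},\qquad U=R^2,\qquad M=\exp(J^{d+\beta+1}),\qquad k=D^d.$$

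Both hypotheses hold for large $J$, the second because $l\cdot\omega$ is uniform modulo one. Since $\hat f(l)=w_l\mathcal L[\bar\chi_l]$, we can choose $C_2$, depending only on $K$, so that $\|f\|_2\le J$ implies $G=I$ for large $J$. The bound (2.2) is at most $\exp(-cJ^{d+\beta})$.

Choose an integer $A\ge1$, depending only on $K$, so that $2U^2|w_{AJ\mathbf e+l}|\le e^{-J^\beta}$ for all $l\in B$ and large $J$. Outside a further event of probability $CNe^{-U}$, we have $m\le U$ and $|\mathcal L^\circ[\operatorname{Re}\chi_{AJ\mathbf e+l}]|\le U$ for $l\in B$.

Suppose that neither exceptional event occurs and that $\|f\|_2\le J$. Since $\partial_1\chi_l=2\pi\mathrm i\,l_1\chi_l$, Lemma 2.3 provides numbers $c_{jj'}$ with

$$\Big|u_j\chi_l(\omega_j)-\sum_{j'\in S}c_{jj'}\chi_l(\omega_{j'})\Big|\le U\qquad(l\in\mathbf e+B,\ j\le m).$$

Multiply by the unimodular number $\chi_{(AJ-1)\mathbf e}(\omega_j)$, sum over $j$, and take real parts. We obtain complex numbers $c_{j'}$ such that

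$$\big|\mathcal L[\operatorname{Re}\chi_{AJ\mathbf e+l}]-y_l\big|\le2U^2,\qquad y_l\equiv\operatorname{Re}\sum_{j'\in S}c_{j'}\chi_l(\omega_{j'})\qquad(l\in B).$$

The array $y$ is recurrent. Indeed, the equations $\sum_lP_l\chi_l(\omega_{j'})=0$, $j'\in S$, impose fewer than $2D^d$ real conditions on $(2D+1)^d$ coefficients. By the choice of $A$,

$$\big|\operatorname{Re}\hat f(AJ\mathbf e+l)-w_{AJ\mathbf e+l}\,y_l\big|\le e^{-J^\beta}\qquad(l\in B). \tag{4.9}$$

For each dyadic $J\ge40d$, choose $\xi_J$ as in Lemma 2.4, with weights $J^{s+d/2}w_{AJ\mathbf e+l}$ and $y^0=0$. Set

$$\theta_0\equiv\sum_J J^{-s-d/2}\sum_{l\in\{0,\dots,J-1\}^d}2\,\xi_{J,l}\operatorname{Re}\chi_{AJ\mathbf e+l}.$$

The frequency blocks are disjoint, so $\theta_0\in B^s_{2,\infty}$.

If $\|f-\theta_0\|_2\le\kappa J^{-s}/5$, Parseval's identity shows that

$$\big|J^{s+d/2}\operatorname{Re}\hat f(AJ\mathbf e+l)-\xi_{J,l}\big|\le\kappa/2$$

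for at least $4N/5$ indices. For large $J$, this and (4.9) contradict the choice of $\xi_J$. So one of the exceptional events must occur, and the bound follows.

*Posterior statements.* In the white noise model, put $\Delta\equiv n\|\theta-\theta_0\|_2^2$. The log likelihood ratio has mean $-\Delta/2$ and variance $\Delta$, the affinity is $e^{-\Delta/8}$, and the likelihood ratio has second moment $e^{\Delta}$. The proof of Theorem 4.1(1) therefore applies with an $L_2$ ball for $\mathcal B$ and with $h_i=\|\theta_i-\theta_0\|_2/2$. The proof of Theorem 4.3 applies with (4.7) replaced by $\varphi(\epsilon)\ge c\epsilon^{-(d+\beta)/s}$ and with $\eta^{-(d+\beta)/s}>A$. ∎

**Example 4.6.** Condition H cannot be deleted from the prior mass bound in Theorem 4.5(2), because arithmetic structure can make cancellation cheaper. Take $d=1$ and $w_l=e^{-|l|^\beta}$ with $\beta>1$. For $l\ge1$ and $t\in\{0,\frac12\}$ define

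$$\mu_{l,t}\equiv\frac1{4lw_l}\sum_{j=0}^{2l-1}(-1)^j\delta_{(j+t)/(2l)},\qquad\mu_l\equiv\frac1l\sum_{j=0}^{l-1}\delta_{j/l}.$$

Smoothing by $K$ maps $\mu_l$ to $1+O(e^{-l})$, and it maps $\mu_{l,t}$ to

$$\sum_{r\ge1\text{ odd}}(w_{rl}/w_l)\cos\big(r(2\pi lx-\pi t)\big).$$

The coefficients with $r\ge3$ are at most $e^{-2rl/3}$, and their sum is below $1/2$. Let $\theta_0\in B^s_{2,\infty}$. A Neumann series gives a combination of the $\mu_{l,t}$, $l\le J$, whose smoothing matches $\theta_0$ at frequencies $1,\dots,J$, with coefficients of absolute sum $O(J)$. Add $\hat\theta_0(0)\mu_J$, and round all coefficients to rationals of height $J^{O(1)}$. The $L_2$ error is $O(J^{-s})$, and $O(J^2)$ atoms are used.

List the nonzero rationals $r_1,r_2,\dots$ by height. Let $\nu$ put mass $i^{-2}l^{-3}$ on each (weight, location) pair of $r_i\mu_{l,t}$ and of $r_i\mu_l$. This measure is finite, and we omit the compensator. The required configuration has probability at least $J^{-CJ^2}$. So for every $\theta_0\in B^s_{2,\infty}$,

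$$\mathbb P(\|f-\theta_0\|_2\le\epsilon)\ge\exp\{-C\epsilon^{-2/s}\log(1/\epsilon)\},$$

which exceeds the bound of Theorem 4.5(2) for small $\epsilon$. We do not know whether Condition H can be deleted from Theorem 3.2.

## 5. Appendix.

**Proof of Lemma 2.1.** For $|t|\le1$ we have $e^t-1-t\le t^2$. Hence, if $\|g\|_*\le1$,

$$\mathbb E\,e^{\pm\mathcal L^\circ[g]}\le\exp\iint_{|u|\le1}u^2\,d\nu.$$

By the $L_2$ isometry, $f^\circ$ belongs to every Sobolev space, and its derivatives are obtained by differentiating $K$. Sobolev embedding bounds $\|f^\circ\|_{C^r}$ by a constant times the sum of the $L_1$ norms of its derivatives of order at most $r+d+1$. Jensen's inequality and the first claim give $\mathbb E\exp(c\|f^\circ\|_{C^r})<\infty$. ∎

**Proof of Lemma 2.2.** Put $\tau\equiv W^{-3}$ and $\Omega_l\equiv l/J+[0,\tau)^d$. Consider the $2J^d$ disjoint boxes

$$\big(u_l^*+W+2+[0,\tau)\big)\times\Omega_l,\qquad\big(-W-2+[0,\tau)\big)\times\Omega_l.$$

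They lie in $\{1<|u|\le2W+3\}\times\Omega$, so each has $\nu$-mass at least $W^{-C}$. The probability of exactly one point in each box and no other large jump is $e^{-\nu_+}$ times the product of these masses. On that event $\|f-f^\circ-g\|_*\le CJ^dW\tau\le C/W$, because $K$ is bounded and Lipschitz. ∎

**Proof of Lemma 2.4.** We use the following case of the main theorem of Basu *et al.* [2005]. Let $Z\subset\mathbb R^p$ be an algebraic set of dimension $p'$, defined by polynomials of degree at most two. Then $n_1$ further polynomials of degree at most two realize at most

$$2\cdot3^{p-1}\sum_{j\le p'}4^j\binom{n_1}{j}$$

patterns in $\{-,0,+\}^{n_1}$ on $Z$.

Take $Z\equiv\{(P,y):\|P\|_2^2=1,\ P\star y=0\}$, for which $p\le2N$. Since $y\mapsto P\star y$ is surjective for every $P\neq0$,

$$p'\le(2D+1)^d+N-(J-2D)^d\le N/10+N/20\le N/5.$$

Let $1/\kappa\ge2$ be an integer. Take the affine functions $w_ly_l-y^0_l-i\kappa$, for $l\in B$ and integers $|i|\le2/\kappa$. There are at most $5N/\kappa$ of them. They therefore realize at most $9^N(100e/\kappa)^{N/5}$ patterns on $Z$.

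Fix a pattern and a set of at least $4N/5$ indices. Suppose some $y$ with this pattern satisfies $|w_ly_l-y_l^0-\xi_l|\le\kappa$ on these indices. Then $|w_ly_l-y_l^0|\le2$ there, so each of these $\xi_l$ lies in an interval of length $3\kappa$ determined by the pattern. This has probability at most $(2\kappa)^{4N/5}$. Summing over patterns and index sets gives the bound

$$18^N(100e/\kappa)^{N/5}(2\kappa)^{4N/5},$$

which is at most $e^{-N}$ for a small absolute $\kappa$. ∎

**Proof of Lemma 4.2.** For a large constant $A'$ and a large integer $r$, consider the event

$$m\le A't_n/\log n,\qquad\sum_{j\le m}\log|u_j|\le A't_n,\qquad\|f^\circ\|_{C^r}\le n.$$

The first inequality fails with probability at most $e^{-cA't_n}$, by the bound $\mathbb P(m\ge x)\le(e\nu_+/x)^x$ and because $t_n\ge n^c$. The second fails with probability at most $Ce^{-p_1A't_n}$, because

$$\mathbb E\prod_{j\le m}|u_j|^{p_1}=\exp\iint_{|u|>1}(|u|^{p_1}-1)\,d\nu<\infty.$$

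The third fails with probability at most $Ce^{-cn}$, by Lemma 2.1. For large $A'$ and $n$, the total is below $e^{-At_n}$.

On this event the positive integers $k_j\equiv\lceil\log|u_j|\rceil$ have sum at most $2A't_n$. So there are at most $2^{2A't_n}$ possible sequences $(k_1,\dots,k_m)$. Given the sequence, round $u_j$ to mesh $n^{-3}$ and $\omega_j$ to mesh $n^{-3}e^{-k_j}$. This changes $f$ by at most $Cmn^{-3}\le1/(2n)$, and the number of outcomes is at most

$$\prod_{j\le m}(3n^3e^{k_j})^{d+1}\le e^{Ct_n}.$$

Finally, the ball of radius $n$ in $C^r$ has a uniform $1/(2n)$-net of log cardinality at most $Cn^{2d/r}$ [van der Vaart and Wellner 1996, Theorem 2.7.1]. For large $r$ this is below $t_n$. ∎
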